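\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\HH}{\mathsf H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Batch Imitation of Stochastic Experts at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch imitation learning reproduces the behaviour of an expert from logged data alone. For average-reward problems with $S$ states and $A$ actions, Smith et al.\ (2023) proved that a deterministic expert with mixing time $\tau$ can be imitated to accuracy $\epsilon$ from $O(S\tau^3/\epsilon^2)$ demonstrated transitions and an exploratory dataset that grows as $\tau^8/\epsilon^8$. We remove the determinism assumption and find the minimax number of demonstrations, up to logarithms, at every level of expert randomness. For an arbitrary stationary expert it is $S\tau/\epsilon+\tau/\epsilon^2$ for high-probability regret and $S(\tau+A)/\epsilon^2$ for total variation. Both fall to $S\tau/\epsilon$ as the expert becomes deterministic. The exploratory dataset we need is linear in $\tau$ and independent of $\epsilon$. Our algorithm adds two artificial demonstrations at each state and chooses them with one call to a batch reinforcement learning solver. The analysis shows that some choice of these demonstrations makes the stationary distribution of the cloned policy exactly unbiased and sharply concentrated.
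\end{abstract}

\section{Introduction}
Imitation learning (IL) is useful when rewards are hard to specify and interaction with the environment is costly. In the batch setting, the learner has an expert trajectory and a second trajectory from an exploratory policy. It must return a stationary policy whose long-run behaviour resembles that of the expert.

\citet{smith2023}, building on \citet{ciosek2022}, gave a guarantee for this setting. Their algorithm rewards the demonstrated state-action pairs and makes one call to a reinforcement learning (RL) solver. Both papers require a deterministic expert, and both explain that their reduction cannot avoid this, since the solver may return a deterministic policy. Yet demonstrators, including people and entropy-regularised agents, often randomise.

Randomness changes the statistical problem. One visit reveals what a deterministic expert does in a state, whereas the clone of a stochastic expert can be slightly wrong everywhere. The clone revisits each state indefinitely and repeats the same errors, so it need not mix as quickly as the expert. Standard perturbation bounds multiply these errors by the mixing time, which loses polynomial factors.

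\paragraph{Contributions}
We give an algorithm that uses a fixed intrinsic reward and one batch RL call, and that imitates any stationary mixing expert (Theorem~\ref{thm:upper}). Table~\ref{tab} compares it with Theorem~1 of \citet{smith2023}. We need no ergodicity of the imitator, no spectral assumption, and no coverage of actions that the expert never takes.

With $n$ demonstrated transitions, the regret on a reward $r$ is $\widetilde O(\sqrt{v(r)/n}+S\tau/n)$ with high probability. Here $v(r)$ is the average variance of the expert's action values, and no factor of $S$ or $A$ multiplies it. Theorem~\ref{thm:lower} gives matching lower bounds for regret and total variation, jointly in $S$, $A$, $\tau$, $n$ and the randomness of the expert. They hold even when the dynamics are known.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
& Expert & Demonstrations (regret) & Demonstrations (TV) & Exploratory data\\
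\midrule
\citet{smith2023} & deterministic & $S\tau^3/\epsilon^2$ & $S\tau^3/\epsilon^2$ & $\frac{\tau_X\tau^8\beta^6}{p_{\min}\epsilon^8(1-\lambda)^6}$\\
Theorem~\ref{thm:upper} & deterministic & $S\tau/\epsilon$ & $S\tau/\epsilon$ & $(\tau+\tau_X)/p$\\
Theorem~\ref{thm:upper} & arbitrary & $S\tau/\epsilon+\tau/\epsilon^2$ & $S(\tau+A)/\epsilon^2$ & $(\tau+\tau_X)/p$\\
\bottomrule
\end{tabular}
\caption{Sample sizes without logarithms. The exploratory policy has mixing time $\tau_X$. It gives mass at least $p_{\min}$ to every pair, and at least $p\ge p_{\min}$ to the pairs used by the expert. The quantities $\beta$ and $\lambda$ are spectral parameters of the earlier analysis.}
\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{Markov Decision Processes}
We consider a finite Markov decision process (MDP) with states $\cS$, actions $\cA$ and transition laws $P_{s,a}$, where $S=|\cS|\ge2$ and $A=|\cA|$. Policies $\pi(a|s)$ are stationary and may be randomised. We write $P_\pi$ for the induced transition matrix. A policy is \emph{unichain} if it has a unique stationary distribution $\rho_\pi$. We set $\rho_\pi(s,a)=\rho_\pi(s)\pi(a|s)$ and write $\rho_\pi(f)$ for the mean of $f$. Measures are row vectors and functions are column vectors.

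\paragraph{Total Variation Distance}
We write $\|\mu-\mu'\|_{TV}=\frac12\|\mu-\mu'\|_1$. A policy has mixing time at most $t$, for an integer $t\ge1$, if $\max_s\|P_\pi^t(s,\cdot)-\rho_\pi\|_{TV}\le1/4$.

\paragraph{Imitation Learning}
The dataset $D_E$ is one trajectory of $n$ transitions from an expert $\pi_E$ with mixing time at most $\tau$. We abbreviate $\rho=\rho_{\pi_E}$. The dataset $D_X$ is an independent trajectory of $n_X$ transitions from a policy $\pi_X$ with mixing time at most $\tau_X$. We require $\rho_{\pi_X}(s,a)\ge p$ whenever $\pi_E(a|s)>0$. Initial states are arbitrary, and $n,n_X$ are even.

An imitator with stationary state-action distribution $\hat\rho$ is judged in two ways. One is its regret $\rho(r)-\hat\rho(r)$ on a fixed unknown reward $r:\cS\times\cA\to[0,1]$. The other is $\|\rho-\hat\rho\|_{TV}$, its largest regret over all such rewards.

\paragraph{Bias and Variance}
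Let $\pi$ be unichain and $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. A \emph{bias function} $h^f_\pi$ solves $(I-P_\pi)h=f_\pi-\rho_\pi(f)$, and is unique up to an additive constant. Define
\[
Q^f_\pi(s,a)=f(s,a)+P_{s,a}h^f_\pi,\qquad \spn(h)=\max h-\min h,\qquad \HH(\pi)=\max_{f:\cS\to[0,1]}\spn(h_\pi^f).
\]
A state or a set in the superscript stands for its indicator. We measure the randomness of the expert by
\[
v(f)=\sum_s\rho(s)\Var_{a\sim\pi_E(\cdot|s)}Q^f_{\pi_E}(s,a),\qquad
\sigma=\sum_s\rho(s)\big(1-\max_a\pi_E(a|s)\big),\qquad \omega=\min\{\tau,\sigma\tau^2\}.
\]
All three vanish for a deterministic expert. The appendix shows that
\begin{equation}\label{eq:basic}
\HH(\pi_E)\le2\tau,\qquad v(f)\le9\omega\quad\text{for all }f:\cS\times\cA\to[0,1].
\end{equation}

\section{Imitation Learning by Completion}
At each state $s$ we keep $k(s)\ge0$ demonstrated actions, with empirical distribution $\bar\pi(\cdot|s)$. Put $M(s)=k(s)+2$. The \emph{completion} of the data by a policy $\phi$ is
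\[
\pi_\phi(\cdot|s)=\frac{k(s)\,\bar\pi(\cdot|s)+2\,\phi(\cdot|s)}{M(s)}.
\]
It takes a \emph{free} action, drawn from $\phi$, with probability $2/M(s)$. Otherwise it \emph{replays} a demonstrated action. The RL solver chooses only $\phi$, so the imitator can be stochastic even when the solver's answer is deterministic.

For a failure probability $\delta\le1/2$ and universal constants $C_1,C_2,C_3$, set
\begin{gather*}
L=\log(nSA/\delta),\qquad \bar\tau=C_1\tau\log S,\qquad T=20\bar\tau,\qquad \gamma=T/(T+1),\\
b=\lfloor n/(C_2L^3)\rfloor,\qquad m=\lceil C_3T\log(SA/\delta)\rceil.
\end{gather*}
Let $G$ be an independent time with $\Pr(G=t)=(1-\gamma)\gamma^t$ for $t\ge0$, so that $\E G=T$. The $G$-step transition matrix of a policy is $R_\pi=(1-\gamma)(I-\gamma P_\pi)^{-1}$.

Let $\kappa(s)$ be the probability that a completion started at $s$ takes a free action among its first $G$ actions. It does not depend on $\phi$. Our intrinsic reward is $1-\kappa$, which favours states from which the demonstrations can be replayed for a long time.

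\begin{algorithm}[h]
\caption{Imitation Learning by Completion}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $D_E$, $D_X$, $\tau$, $p$, $\delta$
\STATE Cut the first $2Jb$ steps of $D_E$ into blocks of length $b$, where $J=\lfloor n/(4b)\rfloor$. Let $K$ be the set of states that occur in at least $J/2$ of the even-numbered blocks.
\STATE For $s\in K$, let $k(s)$ be half the number of visits to $s$ in the first half of $D_E$, rounded up. For $s\notin K$, let $k(s)=0$.
\STATE Form $\bar\pi(\cdot|s)$ from the first $k(s)$ actions taken at $s$ in the second half of $D_E$.
\STATE Call $(s,a)$ \emph{admissible} if it occurs at least $pn_X/4$ times in the first half of $D_X$. Keep its first $3m$ successor states in the second half.
\STATE From $m$ successors per pair, compute a Monte Carlo estimate $\hat r$ of $1-\kappa$.
\STATE From the remaining successors, use batch RL to choose an admissible $\phi$ that approximately maximises the $\gamma$-discounted $\hat r$-return of $\pi_\phi$.
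\RETURN $\hat\pi=\pi_\phi$, or an arbitrary policy if a step runs out of data.
\end{algorithmic}
\end{algorithm}

Steps 5 and 6 are specified fully in the proof of Lemma~\ref{lem:rl}. The algorithm runs in polynomial time and does not use $\sigma$ or $r$.

\section{Prior Work}
\paragraph{Behavioural Cloning}
For $N$ episodes of length $H$, \citet{raj2020} proved that the minimax expected regret is $SH^2/N$, up to a logarithm when the expert is stochastic. Their treatment of stochastic experts uses the fact that a time-indexed state occurs at most once per episode, which fails for a stationary policy run indefinitely. \citet{foster2024} proved high-probability bounds for log-loss cloning in terms of the episodic counterpart of $v(r)$. There the variance is multiplied by the complexity of the policy class, which is of order $SA$ for stationary tabular stochastic policies. Recent work on noisy experts \citep{sriraman2026} and on value-based IL \citep{viano2026} studies the benefit of querying the expert, which our learner cannot do.

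\paragraph{Support Matching}
The indicator reward is due to \citet{wang2019}. \citet{ciosek2022} proved the bound $O(S\tau^3/\epsilon^2)$ for it with an exact RL solver, and \citet{smith2023} replaced that solver with a batch method. These are the best published guarantees we know of in our setting.

\paragraph{Imitation with Transition Data}
Replaying a cloned policy in a known model improves episodic rates \citep{raj2020,raj2021,swamy2022}, and our intrinsic reward is related to that idea. \citet{yue2024} use supplementary data to steer the learner back to demonstrated states. Our batch RL step calls the planner of \citet{li2024}.

\paragraph{Volume Sampling and Mixing}
\citet{derezinski2019} showed that least squares becomes unbiased when an i.i.d.\ sample is augmented with a few points drawn from a determinant-weighted law. Lemma~\ref{lem:mart} adapts their idea to the Poisson equation of a Markov chain. We also use total-variance estimates in the style of \citet{azar2013}, stopped martingales of Laplacian updates as in \citet{kyng2016}, and level sets as in \citet{lovasz1990}.

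\section{Theory of Imitation by Completion}
The constants $C_1,C_2,C_3,C$ are chosen sufficiently large, in that order. In Sections~\ref{sec:sur} and~\ref{sec:dist} we assume
\begin{equation}\label{eq:size}
n\ge CS\tau L^6,\qquad n_X\ge C\,\frac{(\tau\log S+\tau_X)\log(SA/\delta)}{p}.
\end{equation}
In particular $b\ge10^4ST$. All proofs are in the appendix.

\subsection{Constructing a Surrogate Expert}\label{sec:sur}
We first show that some completion behaves almost like the expert. Let $g(y)=\spn(h^y_{\pi_E})$. For a recurrent state $y$, the ratio $g(y)/\rho(y)$ is the worst-case expected time to reach it. The first lemma says that $K$ consists of the states that are reached quickly.

\begin{lemma}\label{lem:quota}
With probability at least $1-\delta/4$, step 3 has enough data and, for every state $y$,
\begin{equation}\label{eq:K}
\begin{aligned}
y\in K&\implies g(y)\le100b\rho(y)\ \text{ and }\ n\rho(y)/5\le k(y)\le M(y)\le n\rho(y),\\
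y\notin K&\implies g(y)>b\rho(y)/50.
\end{aligned}
\end{equation}
\end{lemma}

We may generate the second half of $D_E$ by giving each state $s$ an independent infinite list of draws from $\pi_E(\cdot|s)$, and reading one entry at each visit. In the analysis, $\bar\pi(\cdot|s)$ is formed from the first $k(s)$ entries of this list. This agrees with the algorithm whenever step 3 has enough data. Given the first half of $D_E$, these entries are independent.

\begin{lemma}\label{lem:mart}
Condition on the first half of $D_E$. On an extended probability space there are unichain policies $\pi_E=\pi_0,\pi_1,\dots,\pi_\ell=\pi^\sharp$ with the following properties. The policy $\pi^\sharp$ is a completion that uses only actions in the support of $\pi_E$. For all $f,x,x'$, the processes $\rho_{\pi_t}(f)$ and $h^f_{\pi_t}(x)-h^f_{\pi_t}(x')$ are martingales. In particular, $\E\rho_{\pi^\sharp}=\rho$.
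\end{lemma}

We call $\pi^\sharp$ the \emph{surrogate} and write $\rho^\sharp$ for its stationary distribution. The learner never computes it. To prove concentration we must keep $\HH(\pi_t)$ small along the whole path. A direct union bound over all rewards is too costly, because some states have only polylogarithmically many samples. The next lemma reduces the task to one span and to averages over sets of states, which concentrate much more strongly.

\begin{lemma}\label{lem:mix}
Let $\pi$ be unichain, $\varrho=\rho_\pi$ and $D\ge1$. Let $F\subseteq\cS$ satisfy $\varrho(F)\ge1/4$, $\min_F\varrho\ge1/(4S)$ and $\spn(h_\pi^F)\le D$. Suppose that each $B\subseteq F$ has a bias function with
\[
\sum_{x\in B'}\varrho(x)|h^B_\pi(x)|\le D\big(\varrho(B)+\varrho(B')\big)\qquad\text{for all }B'\subseteq F.
\]
Then $\HH(\pi)=O(D\log S)$.
\end{lemma}

\begin{lemma}\label{lem:sur}
Condition on a first half of $D_E$ that satisfies \eqref{eq:K}. With probability at least $1-\delta/4$:
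\begin{enumerate}
\item[(a)] $\HH(\pi^\sharp)\le\bar\tau$;
\item[(b)] $\rho^\sharp(\kappa)\le315\,ST/b$;
\item[(c)] $|\rho^\sharp(f)-\rho(f)|=O\big(L\sqrt{v(f)/n}+\tau L^2/n\big)$ for $f=r$ and for each $f=\one_y$, $y\in\cS$.
\end{enumerate}
\end{lemma}

\subsection{Bounding the Distance Between Expert and Imitator}\label{sec:dist}
The RL step only has to be accurate to within a constant. This is why $n_X$ does not depend on the target error.

\begin{lemma}\label{lem:rl}
Condition on any $D_E$ for which step 3 has enough data. With probability at least $1-\delta/4$, step 4 has enough data, every pair with $\pi_E(a|s)>0$ is admissible, and $R_{\hat\pi}\kappa\le R_{\pi_\phi}\kappa+3/20$ pointwise for every $\phi$ supported on admissible pairs.
\end{lemma}

\begin{lemma}\label{lem:compare}
Suppose $\HH(\pi^\sharp)\le\bar\tau$, and let $\hat\pi$ be a completion with $R_{\hat\pi}\kappa\le1/4$ pointwise. Then every stationary state-action distribution $\hat\rho$ of $\hat\pi$ satisfies $\|\hat\rho-\rho^\sharp\|_{TV}\le10\rho^\sharp(\kappa)$.
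\end{lemma}

Together, the lemmas give our main result.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:mix} and~\ref{as:cover} (listed in the appendix), run Algorithm~\ref{alg} with sample sizes satisfying \eqref{eq:size}. Fix $r:\cS\times\cA\to[0,1]$. With probability at least $1-\delta$, every stationary state-action distribution $\hat\rho$ of $\hat\pi$ satisfies
\begin{align}
|\rho(r)-\hat\rho(r)|&\le C\left(L\sqrt{\frac{v(r)}{n}}+\frac{S\tau L^4}{n}\right),\label{eq:regret}\\
\|\rho-\hat\rho\|_{TV}&\le C\left(L\sqrt{\frac{S\omega}{n}}+\min\Big\{\sigma,\sqrt{\frac{\sigma SAL}{n}}\Big\}+\frac{S\tau L^4}{n}\right).\label{eq:tv}
\end{align}
\end{theorem}

The bounds therefore apply to the long-run averages of $\hat\pi$ from any initial state. Table~\ref{tab} follows from \eqref{eq:basic}. If the expert is optimal for $r$, its actions at a recurrent state all have the same $Q^r$-value, since otherwise shifting mass between them would raise the average reward. Then $v(r)=0$, and $\widetilde O(S\tau/\epsilon)$ demonstrations give regret $\epsilon$ however much the expert randomises.

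\subsection{Optimality of the Demonstration Bounds}
Each term in Theorem~\ref{thm:upper} is necessary up to logarithms, even with unlimited exploratory data.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for $S\ge4$, $A\ge2$, $\tau\ge14$, $\sigma\in[0,1]$ and $n\ge S\tau$, with $\omega=\min\{\tau,\sigma\tau^2\}$. Consider instances with at most $S$ states and $A$ actions, in which every policy is irreducible with mixing time at most $\tau$ and the expert has randomness at most $\sigma$. For every learner, even one that knows the transition laws, there is such an instance on which
\[
\|\rho-\hat\rho\|_{TV}\ge c\left(\sqrt{S\omega/n}+\min\{\sigma,\sqrt{\sigma SA/n}\}+S\tau/n\right)
\]
with probability at least $1/7$. There are also such an instance and a reward $r$ on which $\rho(r)-\hat\rho(r)\ge c(\sqrt{\omega/n}+S\tau/n)$ with probability at least $1/7$.
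\end{theorem}

\section{Conclusions}
One batch RL call suffices to imitate any stationary mixing expert with a minimax number of demonstrations, up to logarithms. The exploratory data it needs does not grow with the required accuracy. We have not optimised the logarithms, so for a deterministic expert with constant $\tau$ and $\epsilon$ the earlier demonstration bound is smaller by a polylogarithmic factor. We do not claim that the exploratory bound is optimal. Removing the logarithms and adapting to unknown $\tau$ and $p$ are left open.

\appendix
\section{Proofs}
The upper bound uses two assumptions. Both follow from those of \citet{smith2023}.

\begin{assumption}\label{as:mix}
The policies $\pi_E$ and $\pi_X$ have mixing times at most $\tau$ and $\tau_X$, and the datasets are independent trajectories of these policies.
\end{assumption}
\begin{assumption}\label{as:cover}
If $\pi_E(a|s)>0$, then $\rho_{\pi_X}(s,a)\ge p>0$.
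\end{assumption}

We write $\lesssim$ for an inequality up to a universal factor. Until the proof of Theorem~\ref{thm:upper}, this factor may depend on $C_1$ but not on $C_2$, $C_3$ or $C$. We often use that $|\alpha h|\le\frac12\|\alpha\|_1\spn(h)$ when $\alpha\one=0$. Besides the Azuma--Hoeffding and Bernstein inequalities, we rely on two published results.

\paragraph{Freedman's inequality \citep{freedman1975}.}
Suppose a martingale has increments bounded by $c$ in absolute value, and its conditional variances sum to at most $V$. Then its total change exceeds $\sqrt{2Vx}+cx$ in absolute value with probability at most $2e^{-x}$.

\paragraph{Planning with a generative model \citep[Theorem 1]{li2024}.}
Consider an MDP with $S'$ states, $A$ actions, discount $\gamma'$ and known rewards in $[0,1]$. Let $0<\varepsilon\le1/(1-\gamma')$. Suppose we have
\[
\frac{c_0}{(1-\gamma')^3\varepsilon^2}\log\frac{S'A}{(1-\gamma')\varepsilon\delta'}
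\]
independent successors of each pair, where $c_0$ is universal. Then, with probability at least $1-\delta'$, perturbed model-based planning returns a deterministic policy that is $\varepsilon$-optimal at every state.

\subsection{Facts About Markov Chains}
We first prove \eqref{eq:basic}. By submultiplicativity, any two rows of $P_{\pi_E}^t$ are within $2^{-\lfloor t/\tau\rfloor}$ in total variation. Summing over $t\ge0$ gives $\HH(\pi_E)\le2\tau$. Comparing each action with the most likely one gives $v(f)\le\sigma(1+2\tau)^2\le9\sigma\tau^2$. Normalise the bias so that $0\le h\le2\tau$. Jensen's inequality and stationarity give
\[
v(f)=\sum_{s,a}\rho(s,a)\big(f(s,a)-\rho(f)+P_{s,a}h\big)^2-\rho(h^2)\le1+4\tau\le9\tau.
\]

In the next three lemmas $\pi$ is unichain, $P=P_\pi$ and $\varrho=\rho_\pi$. The function $f$ depends only on the state, and $\bar f=f-\varrho(f)$.

\begin{lemma}\label{lem:count}
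Let $N$ count the visits to $y$ in $j$ consecutive steps from any start, and let $g\ge\spn(h^y_\pi)$. With probability at least $1-2e^{-x}$,
\[|N-j\varrho(y)|\le j\varrho(y)/10+11g(x+1).\]
\end{lemma}
\begin{proof}
Take $f=\one_y$ and normalise $0\le h^y\le g$. Let $\theta=\pm1/(10g)$ and $\psi=1+\theta h^y$. Then $P\psi=\psi-\theta\bar f\le\psi e^{-\theta\bar f/\psi}$. Hence $\psi(s_t)\exp(\theta\sum_{i<t}\bar f(s_i)/\psi(s_i))$ is a positive supermartingale. By Markov's inequality, $\theta\sum_{i<j}\bar f(s_i)/\psi(s_i)\le x+1$ except with probability $e^{-x}$. For $\theta>0$ this gives $N/1.1-j\varrho(y)\le10g(x+1)$. For $\theta<0$ it gives $j\varrho(y)-N/0.9\le10g(x+1)$.
\end{proof}

\begin{lemma}\label{lem:flow}
For every signed measure $\mu$ and every real $\theta$,
\begin{gather}
\|(\mu-\theta\varrho)_\pm(I-P)\|_1\le\|\mu(I-P)\|_1,\label{eq:trunc}\\
\sum_s|\mu(s)|\Var_{a\sim\pi(\cdot|s)}Q^f_\pi(s,a)\le\|\mu(I-P)\|_1\spn(h^f_\pi)^2+2\spn(h^f_\pi)\sum_s|\mu(s)\bar f(s)|.\label{eq:var}
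\end{gather}
\end{lemma}
\begin{proof}
Since $\varrho(I-P)=0$, it suffices to prove \eqref{eq:trunc} for $\theta=0$ and the positive part. Let $\alpha=\mu(I-P)$. From $\mu=\alpha+\mu P$ we get $\mu_+(I-P)\le\alpha_+$. Both $\mu_+(I-P)$ and $\alpha$ have total mass zero, so $\|\mu_+(I-P)\|_1\le2\|\alpha_+\|_1=\|\alpha\|_1$.

For \eqref{eq:var}, normalise $0\le h\le\spn(h)$. The variance at $s$ is at most the value at $s$ of $Ph^2-(Ph)^2$. As $Ph=h-\bar f$, this is at most $(P-I)h^2+2h\bar f$. Integrate against $\mu_+$ and $\mu_-$, and apply \eqref{eq:trunc}.
\end{proof}

\begin{lemma}\label{lem:res}
Take any $T\ge4\HH(\pi)$, and let $\gamma=T/(T+1)$ and $R=(1-\gamma)(I-\gamma P)^{-1}$.
\begin{enumerate}
\item[(i)] For $f:\cS\to[0,1]$ we have $|Rf-\varrho(f)|\le\HH(\pi)/T$. Also $\spn(Ru)\le\spn(u)/2$ for all $u$, and $\|\alpha R\|_1\le\|\alpha\|_1/2$ if $\alpha\one=0$.
\item[(ii)] The hitting time $t_y\ge0$ of $y$ satisfies $\E_\varrho[\gamma^{t_y}]\le2T\varrho(y)/\spn(h^y_\pi)$.
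\item[(iii)] If $\alpha\one=0$, $|\alpha|\le2\varrho$ and $\varrho(y)>0$, then $|\alpha h^y_\pi|\le2T\varrho(y)\log_2(4/\varrho(y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity $I-R=TR(I-P)$ gives $h^f-Rh^f=TR\bar f$, and hence the first claim. Any two rows of $R$ are therefore within $1/2$ in total variation, which gives the rest of (i).

By the strong Markov property, $R(x,y)=\E_x[\gamma^{t_y}]R(y,y)$. Thus $\varrho(y)=\E_\varrho[\gamma^{t_y}]R(y,y)$, while $\spn(h^y)\le2T\spn(R\one_y)\le2TR(y,y)$. This proves (ii).

Iterating the identity gives $\alpha h^y=T\sum_{j\ge1}(\alpha R^j)(y)$. Each term satisfies $|(\alpha R^j)(y)|\le\min\{2\varrho(y),2^{1-j}\}$. Splitting the sum at $j=\lceil\log_2(1/\varrho(y))\rceil$ proves (iii).
\end{proof}

\subsection{Constructing a Surrogate Expert}
\subsubsection{Proof of Lemma \ref{lem:quota}}
Suppose $g(y)\le b\rho(y)/50$. By Lemma~\ref{lem:count} with $x=3$, each block contains $y$ with conditional probability at least $0.9$, whatever happened before it.

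Suppose instead $g(y)>100b\rho(y)$. Apply Lemma~\ref{lem:res}(ii) with $b$ in place of $T$, and note that $(b/(b+1))^b\ge1/e$. A stationary block contains $y$ with probability at most $2e/100$. Each odd block has length at least $5\tau$. Given the earlier even blocks, the next even block therefore contains $y$ with probability at most $2e/100+2^{-5}<0.1$.

By Azuma--Hoeffding, all states of the first kind are in $K$ and none of the second kind are, except with probability $Se^{-0.32J}\le\delta/8$.

Since $|\one_y-\rho(y)|\le g(y)$ pointwise, we have $g(y)\ge1/2$. If $g(y)\le100b\rho(y)$, then $n\rho(y)\ge n/(200b)\ge10$. Apply Lemma~\ref{lem:count} with $x=10L$ to each such state and each half of $D_E$. For large $C_2$, all these counts lie in $[0.4n\rho(y),0.6n\rho(y)]$, except with probability $4Se^{-10L}\le\delta/8$. For $y\in K$ we obtain $0.2n\rho(y)\le k(y)\le0.3n\rho(y)+1\le0.4n\rho(y)$. This gives the remaining claims. \qed

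\subsubsection{Proof of Lemma \ref{lem:mart}}
Define $\Lambda_\pi=I-P_\pi+\one\rho$ and $W(\pi)=\det\Lambda_\pi$. The matrix $\Lambda_\pi$ fixes $\one$ and acts as $I-P_\pi$ modulo constants. Hence $W(\pi)=\prod_{i\ge2}(1-\lambda_i)$, where $1,\lambda_2,\dots,\lambda_S$ are the eigenvalues of $P_\pi$. It follows that $W(\pi)\ge0$, with strict inequality when $\pi$ is unichain. Moreover, $W$ is affine in each row $\pi(\cdot|s)$.

For unichain $\pi$, put $z^f_\pi=\Lambda_\pi^{-1}f_\pi$. Multiplying $\Lambda_\pi z_\pi^f=f_\pi$ by $\rho_\pi$ shows that $\rho z^f_\pi=\rho_\pi(f)$. Consequently $z^f_\pi$ is a bias function.

\paragraph{The process.}
Give each $s\in K$ a set of $M(s)$ slots, each initially holding the distribution $\pi_E(\cdot|s)$. One slot never changes, and the other $k(s)+1$ are \emph{active}. Let $\ell$ be the total number of active slots. Under a reference law $\mathbb P_0$, active slot $(s,i)$ has an independent action $a_{s,i}\sim\pi_E(\cdot|s)$. The active slots are revealed in an independent uniformly random order. Revealing a slot replaces its content with the point mass $\delta_{a_{s,i}}$.

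After $t$ reveals, let $\pi_t(\cdot|s)$ be the average of the slots at $s$, and let $\pi_t=\pi_E$ outside $K$. Each $\pi_t$ dominates a positive multiple of $\pi_E$, so it is unichain. We abbreviate the subscript $\pi_t$ to $t$, and use $z_t^f$ as the bias in $Q_t^f$.

Since $W$ is affine in each row, $W(\pi_t)$ is a $\mathbb P_0$-martingale. We run the process under the tilted law
\[
d\mathbb Q=\frac{W(\pi_\ell)}{W(\pi_E)}\,d\mathbb P_0 .
\]

\paragraph{Coupling with the data.}
For a choice $\mathbf i=(i_s)_{s\in K}$ of one active slot per state, let $\pi^{\mathbf i}$ equal $\pi_E$ outside $K$, and let
\[
\pi^{\mathbf i}(\cdot|s)=\frac{(k(s)+1)\delta_{a_{s,i_s}}+\pi_E(\cdot|s)}{M(s)}\qquad(s\in K).
\]
The row $\pi_\ell(\cdot|s)$ is the average of these rows over $i_s$. So $W(\pi_\ell)$ is the average of $W(\pi^{\mathbf i})$ over $\mathbf i$. We can therefore sample from $\mathbb Q$ by choosing $\mathbf i$ uniformly and tilting $\mathbb P_0$ by $W(\pi^{\mathbf i})/W(\pi_E)$.

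This last density involves only the chosen slots. The other $k(s)$ actions at each state remain independent draws from the expert, and we identify them with the demonstrations. Then $\pi^\sharp=\pi_\ell$ is the completion with $\phi(\cdot|s)=\frac12(\delta_{a_{s,i_s}}+\pi_E(\cdot|s))$ on $K$ and $\phi=\pi_E$ elsewhere.

\paragraph{The increments.}
We use the filtration generated by the reveals. Suppose step $t+1$ reveals action $a$ at state $s$, and let $\lambda_t(s,a)=W(\pi_{t+1})/W(\pi_t)$. Under $\mathbb Q$, the conditional probability of revealing a given remaining slot at $s$ with action $a$ is
\begin{equation}\label{eq:law}
\pi_E(a|s)\lambda_t(s,a)/(\ell-t).
\end{equation}
Before this step at least two slots at $s$ hold $\pi_E$, so $\pi_{t+1}\ge\pi_t/2$. Thus $2\pi_{t+1}-\pi_t$ is a policy, and it differs from $\pi_t$ in one row only. Its determinant $2W(\pi_{t+1})-W(\pi_t)$ is nonnegative, which gives $\lambda_t(s,a)\ge1/2$.

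Let $\widetilde Q^f_t(s,a)=Q_t^f(s,a)-\sum_{a'}\pi_E(a'|s)Q_t^f(s,a')$. Subtracting the equations for $z_{t+1}^f$ and $z_t^f$ gives
\[
\Lambda_{t+1}(z^f_{t+1}-z^f_t)=\frac{\widetilde Q^f_t(s,a)}{M(s)}\one_s .
\]
Column $s$ of the adjugate of a matrix does not depend on row $s$ of the matrix. Hence $\Lambda_{t+1}^{-1}\one_s=z^s_t/\lambda_t(s,a)$, and
\begin{equation}\label{eq:inc}
z^f_{t+1}-z^f_t=\frac{\widetilde Q^f_t(s,a)}{\lambda_t(s,a)M(s)}\,z_t^s .
\end{equation}
The factors $\lambda_t$ in \eqref{eq:law} and \eqref{eq:inc} cancel, and $\widetilde Q_t^f(s,\cdot)$ has mean zero under $\pi_E$. So $z^f_t$ is a $\mathbb Q$-martingale, and the claims follow. \qed

\subsubsection{Proof of Lemma \ref{lem:mix}}
Write $P=P_\pi$. Fix states $x,x'$ and define the signed measure $\mu$ by $\mu f=h^f(x)-h^f(x')$. Then $\mu\one=0$ and $\mu(I-P)=\delta_x-\delta_{x'}$. Let $c$ be a median of $\mu/\varrho$ under $\varrho$ conditioned on $F$. For $f:\cS\to[0,1]$,
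\[
\mu f=(\mu-c\varrho)(f-\varrho(f))\le\|\mu-c\varrho\|_1.
\]
It thus suffices to bound the mass of $\xi=(\mu-c\varrho)_\pm$ for either sign. By \eqref{eq:trunc}, $\|\xi(I-P)\|_1\le2$. Hence $|\xi(F)-\varrho(F)\xi(\cS)|=|\xi(I-P)h^F|\le D$, and so $\xi(\cS)\le4(\xi(F)+D)$.

\paragraph{The chain watched on $F$.}
Let $P'$ be the transition matrix of successive visits to $F$. It preserves $\varrho|_F$. Any $u:F\to\mathbb R$ has a unique extension $\tilde u$ with $(I-P)\tilde u=0$ outside $F$. This extension satisfies $\|\tilde u\|_\infty=\|u\|_\infty$, and $(I-P)\tilde u=(I-P')u$ on $F$. Therefore $\|\xi|_F(I-P')\|_1\le2$. From now on we restrict all measures to $F$.

\paragraph{One level.}
For $\theta>0$ let
\[
B_\theta=\{y\in F:\xi(y)>\theta\varrho(y)\},\qquad \xi_\theta=(\xi-\theta\varrho)_+-(\xi-2\theta\varrho)_+ .
\]
Then $0\le\xi_\theta\le\theta\varrho\one_{B_\theta}$, and $\|\xi_\theta(I-P')\|_1\le4$ by \eqref{eq:trunc}. Write $B=B_\theta$ and $q=\varrho(B)/\varrho(F)$. The choice of $c$ ensures $q\le1/2$. Normalise $0\le h^F\le D$ and put $u=h^B-qh^F$. Since $(I-P)u=\one_B-q\one_F$ vanishes outside $F$, we have $(I-P')u=\one_B-q$ on $F$.

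The hypothesis with $B'=\{y\in F:|h^B(y)|>D\}$ gives $\sum_F\varrho\,(|h^B|-D)_+\le D\varrho(B)$. So any measure $0\le\chi\le\theta\varrho$ of mass at most $\theta\varrho(B)$ has $\chi(|u|)\le3D\theta\varrho(B)$. This applies to $\xi_\theta$ and to $\xi_\theta P'^N$, where $N=\lceil96D\rceil$. Each application of $P'$ changes the integral of $\one_B-q$ by at most $2$. Hence
\[
\frac N2\xi_\theta(F)-N^2\le\sum_{j<N}\xi_\theta P'^j(\one_B-q)=(\xi_\theta-\xi_\theta P'^N)u\le6D\theta\varrho(B),
\]
which gives $\xi_\theta(F)\le2N+\theta\varrho(B_\theta)/8$.

\paragraph{Summing the levels.}
Assume $\xi(F)>0$. Let $\theta_i=2^i\xi(F)/4$ and $i_*=\lceil\log_2(16S)\rceil$. We have $\xi\le\theta_{i_*}\varrho$ on $F$, so telescoping gives $\sum_{0\le i<i_*}\xi_{\theta_i}(F)\ge\frac34\xi(F)$. Summing a geometric series at each state gives $\sum_i\theta_i\varrho(B_{\theta_i})\le2\xi(F)$. Thus $\frac34\xi(F)\le2Ni_*+\frac14\xi(F)$, and $\xi(F)\le4Ni_*=O(D\log S)$. \qed

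\subsubsection{Proof of Lemma \ref{lem:sur}}
We work with the process of Lemma~\ref{lem:mart}. By \eqref{eq:K}, $\ell\le n$. Let $w(y)=\max\{\rho(y),g(y)/(100b)\}$. Then \eqref{eq:K} gives
\begin{equation}\label{eq:w}
g\le100bw\ \text{ on }\cS,\qquad w=\rho\ \text{ on }K,\qquad g\ge bw/50\ \text{ outside }K.
\end{equation}
Let $F=\{y:\rho(y)\ge1/(2S)\}$, so that $\rho(F)\ge1/2$. Since $g\le2\tau\le b/(100S)$, we have $F\subseteq K$. For $B'\subseteq F$ define the measure $\alpha_{B'}=\rho\one_{B'}-\frac{\rho(B')}{\rho(F)}\rho\one_F$, which has total mass zero.

\paragraph{Step 1: invariants.}
Let $\zeta$ be the first time at which one of the following fails, or $\ell$ if none ever does.
\begin{enumerate}
\item[(I1)] $|\rho_t(y)-\rho(y)|\le w(y)/2$ for all $y$.
\item[(I2)] $\spn(z^y_t-z^y_0)\le bw(y)/100$ for all $y$.
\item[(I3)] $\spn(z_t^F-z_0^F)\le\tau$.
\item[(I4)] $|\alpha_{B'}(z^B_t-z^B_0)|\le\tau(\rho(B)+\rho(B'))$ for all nonempty $B,B'\subseteq F$.
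\end{enumerate}
Suppose they hold at time $t$. Then $\rho/2\le\rho_t\le3\rho/2$ on $K$, $\spn(z_t^y)\le101bw(y)$, and $\spn(z_t^F)\le3\tau$. Take $h^B$ to be $z_t^B$ minus its mean under $\rho$ conditioned on $F$. Since $|\alpha_{B'}z_0^B|\le2\tau\rho(B')$, (I4) gives
\[
\Big|\sum_{x\in B'}\rho(x)h^B(x)\Big|=|\alpha_{B'}z_t^B|\le3\tau(\rho(B)+\rho(B')).
\]
Split $B'$ according to the sign of $h^B$, and pass from $\rho$ to $\rho_t$. This verifies the hypotheses of Lemma~\ref{lem:mix} with $D=18\tau$. We fix $C_1$ so that its conclusion reads $\HH(\pi_t)\le\bar\tau$.

\paragraph{Step 2: a deviation bound.}
Let $u_t(s)$ be the number of unrevealed active slots at $s\in K$, and put
\[
V_t^f(s)=\frac{u_t(s)}{M(s)}\Var_{a\sim\pi_E(\cdot|s)}Q_t^f(s,a)\le\Var_{a\sim\pi_t(\cdot|s)}Q_t^f(s,a).
\]
The inequality holds because $\pi_t(\cdot|s)\ge\frac{u_t(s)}{M(s)}\pi_E(\cdot|s)$. It lets us apply \eqref{eq:var} to $V_t^f$.

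Fix a row vector $\alpha$ and let $\mu_t=\alpha\Lambda_t^{-1}$, so that $\mu_t(s)=\alpha z_t^s$. If $\alpha=\rho$, then $\mu_t=\rho_t$. If $\alpha\one=0$, then $\mu_t\one=0$, $\mu_t(I-P_t)=\alpha$ and $\|\mu_t\|_1\le\|\alpha\|_1\HH(\pi_t)$.

Suppose that deterministic numbers $\eta,\Gamma,U$ satisfy, at all times before some stopping time,
\[
|\mu_t(s)|\le\eta M(s)\ \text{ on }K,\qquad |\widetilde Q^f_t|\le\Gamma,\qquad \sum_{s\in K}|\mu_t(s)|V_t^f(s)\le U.
\]
By \eqref{eq:law}, \eqref{eq:inc} and $\lambda_t\ge1/2$, the stopped martingale $\alpha z_t^f$ has increments bounded by $2\eta\Gamma$. Its conditional variances are at most
\[
\frac{2}{\ell-t}\sum_{s\in K}\frac{\mu_t(s)^2}{M(s)}V_t^f(s)\le\frac{2\eta U}{\ell-t}.
\]
Since $\sum_{t<\ell}1/(\ell-t)\le2L$, Freedman's inequality bounds its total change by
\begin{equation}\label{eq:dev}
O\big(\sqrt{\eta ULx}+\eta\Gamma x\big)
\end{equation}
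in absolute value, except with probability $2e^{-x}$. When $f$ depends only on the state, any bound on $\spn(z_t^f)$ serves as $\Gamma$.

\paragraph{Step 3: the invariants persist.}
We apply \eqref{eq:dev} with the stopping time $\zeta$, and obtain $U$ from \eqref{eq:var}. In the first three cases $x=10L$. Recall that $b/n\le1/(C_2L^3)$ and $\bar\tau\le b$.

For (I1), take $\alpha=\rho$ and $f=\one_y$. Then $\eta\lesssim1/n$ and $\Gamma\lesssim bw(y)$. Also
\begin{equation}\label{eq:U1}
\sum_{s\in K}\rho_t(s)V_t^y(s)\le4\spn(z_t^y)\rho_t(y)\lesssim bw(y)^2 .
\end{equation}
The deviation is $\lesssim w(y)(\sqrt{bL^2/n}+bL/n)$, which is below $w(y)/2$ for large $C_2$.

For (I2), let $\alpha$ be a difference of two point masses and let $f=\one_y$. On $K$ we have $|\mu_t(s)|\le\spn(z_t^s)\lesssim b\rho(s)$, so $\eta\lesssim b/n$. Again $\Gamma\lesssim bw(y)$. Moreover,
\[
\sum_s|\mu_t(s)|\,|\one_y(s)-\rho_t(y)|\le|\mu_t(y)|+2\bar\tau\rho_t(y)\lesssim bw(y),
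\]
so $U\lesssim b^2w(y)^2$. The deviation is $\lesssim bw(y)(\sqrt{bL^2/n}+bL/n)$, which is below $bw(y)/100$ for large $C_2$.

For (I3), take the same $\alpha$ and $f=\one_F$. Then $\eta\lesssim b/n$, $\Gamma=3\tau$ and $U\lesssim\tau^2+\tau\bar\tau\lesssim\tau^2L$. The deviation is $\lesssim\tau(\sqrt{bL^3/n}+bL/n)$, which is below $\tau$ for large $C_2$.

For (I4), take $\alpha=\alpha_{B'}$ and $f=\one_B$, and write $q=\rho(B)+\rho(B')$. We have $|\alpha|\le2\rho_t$ and $\|\alpha\|_1\le2q$. On $K$ we have $\rho_t\ge M/(2n)\ge1/n$, so Lemma~\ref{lem:res}(iii) gives $\eta\lesssim\bar\tau L/n$. Further, $\Gamma=\bar\tau$ and $U\lesssim\bar\tau^2q$. Choose $x=10L(|B|+|B'|)$, which is at most $20LSq$ by the definition of $F$. The deviation is
\[
\lesssim q\sqrt{S\bar\tau^3L^3/n}+qS\bar\tau^2L^2/n\lesssim\tau q\big(\sqrt{S\tau L^6/n}+S\tau L^4/n\big).
\]
By \eqref{eq:size}, this is below $\tau q$ for large $C$.

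The total failure probability is at most $6S^3e^{-10L}+2((1+e^{-10L})^S-1)^2\le\delta/8$. Outside this event the invariants hold at time $\zeta$. So $\zeta=\ell$, and they hold for $\pi^\sharp$. Step 1 now gives (a).

\paragraph{Step 4: free actions are rare.}
Run $\pi^\sharp$ from stationarity for $G$ steps. The expected number of free actions taken inside $K$ is $T\sum_{s\in K}2\rho^\sharp(s)/M(s)\le15ST/n$. For $y\notin K$, (I1), (I2) and \eqref{eq:w} give $\rho^\sharp(y)\le3w(y)/2$ and $\spn(z_\ell^y)\ge bw(y)/100$. By Lemma~\ref{lem:res}(ii), $\Pr(t_y\le G)=\E\gamma^{t_y}\le300T/b$. A union bound gives (b).

\paragraph{Step 5: the variance stays near its initial value.}
Fix $f:\cS\times\cA\to[0,1]$. On functions of $(s,a)$, define the Euclidean seminorm
\[
\|Q\|_{(t)}^2=\sum_{s\in K}\rho(s)\frac{u_t(s)}{M(s)}\Var_{a\sim\pi_E(\cdot|s)}Q(s,a).
\]
It is nonincreasing in $t$. Put $Y_t=\|Q_t^f\|_{(t)}^2=\sum_{s\in K}\rho(s)V_t^f(s)$ and $Y^*=2v(f)+\bar\tau^2/n$. Then $Y_0\le Y^*/2$. Stop at $\zeta$, or earlier if $Y_t>Y^*$.

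Consider a step before this stopping time that reveals $(s,a)$, and let $\Delta_t=Q_{t+1}^f-Q_t^f$. By \eqref{eq:U1}, $\|Q_t^s\|_{(t)}^2\lesssim b\rho(s)^2\lesssim bM(s)^2/n^2$. Then \eqref{eq:inc} gives
\[
\|\Delta_t\|_{(t)}^2\lesssim\frac{b}{n^2}\,\frac{\widetilde Q_t^f(s,a)^2}{\lambda_t(s,a)^2}.
\]
Write $\E_t$ for expectation given the first $t$ reveals. Using $|\widetilde Q^f_t|\le1+\bar\tau$, \eqref{eq:law} and $M\le n\rho$ on $K$, we obtain
\[
\|\Delta_t\|_{(t)}^2\lesssim\frac bnY^*,\qquad \E_t\|\Delta_t\|_{(t)}^2\lesssim\frac{bY^*}{n(\ell-t)} .
\]
Monotonicity of the seminorm gives $Y_{t+1}-Y_t\le Z_t$, where $Z_t=2\langle Q_t^f,\Delta_t\rangle_{(t)}+\|\Delta_t\|_{(t)}^2$. Since $\E_t\Delta_t=0$, Cauchy--Schwarz gives
\[
\E_tZ_t\lesssim\frac{bY^*}{n(\ell-t)},\qquad |Z_t|\lesssim\sqrt{b/n}\,Y^*,\qquad \E_tZ_t^2\lesssim\frac{b(Y^*)^2}{n(\ell-t)}.
\]
By Freedman's inequality, the stopped sum of the $Z_t$ is $\lesssim Y^*(bL/n+L\sqrt{b/n})$, except with probability $2e^{-10L}$. This is below $Y^*/2$ for large $C_2$. On this event $Y_t\le Y^*$ for all $t\le\zeta$.

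Finally, apply \eqref{eq:dev} with the same stopping time, $\alpha=\rho$ and $x=10L$. Here $\eta\lesssim1/n$, $\Gamma=1+\bar\tau$ and $U=3Y^*/2$. When all these events and that of Step 3 hold,
\[
|\rho^\sharp(f)-\rho(f)|\lesssim L\sqrt{Y^*/n}+\bar\tau L/n\lesssim L\sqrt{v(f)/n}+\tau L^2/n.
\]
For the $S+1$ functions in (c), the additional failure probability is at most $4(S+1)e^{-10L}\le\delta/8$. \qed

\subsection{Bounding the Distance Between Expert and Imitator}
\subsubsection{Proof of Lemma \ref{lem:rl}}
\paragraph{Counts.}
In the state-action chain of $\pi_X$, the indicator $f$ of a pair has bias $Q^f_{\pi_X}$, whose span is at most $1+2\tau_X$. Apply Lemma~\ref{lem:count} to this chain and use \eqref{eq:size}. Except with probability $\delta/12$, the count $N$ of each pair in each half of $D_X$ satisfies
\[
0.45\rho_{\pi_X}(s,a)-0.01p\le N/n_X\le0.55\rho_{\pi_X}(s,a)+0.01p .
\]
Every pair of mass at least $p$ is then admissible. Every admissible pair has mass at least $0.43p$, and so occurs at least $pn_X/6\ge3m$ times in the second half.

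Generate the successors in the second half from independent infinite lists, one for each pair. We condition on the first half and analyse the first $3m$ entries of these lists. They agree with the data on the event above.

\paragraph{Estimating the reward.}
From each state $x$, simulate $O(\log(S/\delta))$ rollouts of a completion. Each has its own independent $G$, and ends at the first free action or after $\min\{G,\lceil10T\rceil\}$ steps. Every replayed action reads a new successor from the first $m$ entries of its list, and these suffice for large $C_3$. The rollouts from $x$ are thus independent. The same entries are reused for different $x$.

Let $\hat r(x)$ be the fraction of rollouts with no free action. Truncation contributes bias at most $\gamma^{10T}\le2^{-10}$. By Hoeffding's inequality and a union bound, $\|\hat r-(1-\kappa)\|_\infty\le1/20$ except with probability $\delta/12$.

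\paragraph{The RL call.}
Build an MDP with discount $\gamma'=\sqrt\gamma$, an absorbing sink, and states $s$, $s^{\rm rep}$, $s^{\rm free}$ for each $s\in\cS$.
\begin{itemize}
\item At $s$, every action earns $\hat r(s)$. It leads to $s^{\rm free}$ with probability $2/M(s)$ and to $s^{\rm rep}$ otherwise.
\item At $s^{\rm rep}$ with $s\in K$, one designated action has transition law $\sum_a\bar\pi(a|s)P_{s,a}$.
\item At $s^{\rm free}$, each admissible action $a$ has transition law $P_{s,a}$.
\item All other actions lead to the sink, and all other rewards are zero.
\end{itemize}
The second $m$ entries of the lists simulate the replay states, and the third $m$ entries simulate the free states. The remaining laws are known. We thus have $m$ successors for every pair, mutually independent and independent of $\hat r$.

Apply the planning result with $\varepsilon=1/(20(1-\gamma))$ and $\delta'=\delta/12$. As $(1-\gamma)/2\le1-\gamma'\le1-\gamma$, it requires $O(T\log(SA/\delta))$ successors per pair, which is at most $m$. In its output, replace each action that leads to the sink with one that does not, where such an action exists. This cannot decrease any value, and it defines an admissible $\phi$.

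For every admissible $\phi$, the value at $s$ is $(R_{\pi_\phi}\hat r)(s)/(1-\gamma)$. Hence $R_{\hat\pi}\hat r\ge R_{\pi_\phi}\hat r-1/20$ for all such $\phi$. Replacing $\hat r$ with $1-\kappa$ costs at most $2/20$. \qed

\subsubsection{Proof of Lemma \ref{lem:compare}}
Write $\hat R=R_{\hat\pi}$ and $R^\sharp=R_{\pi^\sharp}$. Two completions can be coupled to agree until the first free action, so $\|\hat R(x,\cdot)-R^\sharp(x,\cdot)\|_{TV}\le\kappa(x)$. Let $d$ be the total variation distance between the state marginals of $\hat\rho$ and $\rho^\sharp$. By stationarity,
\[
\hat\rho-\rho^\sharp=\hat\rho(\hat R-R^\sharp)+(\hat\rho-\rho^\sharp)R^\sharp.
\]
Lemma~\ref{lem:res}(i) then gives $d\le\hat\rho(\kappa)+d/2$. Since $0\le\hat R\kappa\le1/4$ and $0\le\kappa\le1$,
\[
\hat\rho(\kappa)=(\hat\rho-\rho^\sharp)\hat R\kappa+\rho^\sharp(\hat R-R^\sharp)\kappa+\rho^\sharp(\kappa)\le d/4+2\rho^\sharp(\kappa).
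\]
Therefore $d\le8\rho^\sharp(\kappa)$. Passing to state-action distributions adds at most $\sum_s\rho^\sharp(s)\,2/M(s)$. This is at most $2\rho^\sharp(\kappa)$, because $\kappa(s)\ge2\gamma/M(s)\ge1/M(s)$. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}
Assume the events of Lemmas~\ref{lem:quota}, \ref{lem:sur} and~\ref{lem:rl}. Lemma~\ref{lem:res}(i) and $b\ge10^4ST$ give
\[
R_{\pi^\sharp}\kappa\le\rho^\sharp(\kappa)+\bar\tau/T\le1/10.
\]
The surrogate uses only admissible pairs, so $R_{\hat\pi}\kappa\le1/4$. Lemma~\ref{lem:compare} now yields
\begin{equation}\label{eq:close}
\|\hat\rho-\rho^\sharp\|_{TV}\lesssim ST/b\lesssim S\tau L^4/n .
\end{equation}
Together with Lemma~\ref{lem:sur}(c), this proves \eqref{eq:regret}.

For \eqref{eq:tv}, we separate states from actions:
\[
\|\rho^\sharp-\rho\|_{TV}\le\frac12\sum_y|\rho^\sharp(y)-\rho(y)|+\sum_s\rho(s)\|\pi^\sharp(\cdot|s)-\pi_E(\cdot|s)\|_{TV}.
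\]
The map $v$ is a nonnegative quadratic form that vanishes on constants. For a uniformly random $B\subseteq\cS$, we therefore have $\sum_yv(\one_y)=4\E v(\one_B)\le36\omega$. By Lemma~\ref{lem:sur}(c) and Cauchy--Schwarz, the first sum is $\lesssim L\sqrt{S\omega/n}+S\tau L^2/n$.

In the second sum, the states outside $K$ contribute at most $100S\tau/b$ by \eqref{eq:K}. On $K$, replacing $\pi^\sharp$ with $\bar\pi$ costs at most $10S/n$. Let $a_s$ be a most likely expert action at $s$, and let $\sigma_s=1-\pi_E(a_s|s)$. Apply Bernstein's inequality to each $\bar\pi(a|s)$. Except with probability $2SAe^{-10L}\le\delta/4$, every $s\in K$ satisfies
\[
\|\bar\pi(\cdot|s)-\pi_E(\cdot|s)\|_{TV}\le\sum_{a\ne a_s}|\bar\pi(a|s)-\pi_E(a|s)|
\lesssim\min\left\{\sigma_s+\frac{L}{k(s)},\ \sqrt{\frac{A\sigma_sL}{k(s)}}+\frac{AL}{k(s)}\right\}.
\]
The first bound in the minimum uses that the sum is at most $\sigma_s+1-\bar\pi(a_s|s)$.

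Multiply by $\rho(s)$ and sum over $K$, using $k\ge n\rho/5$ and Cauchy--Schwarz. The total is $\lesssim\sigma+SL/n$, and it is also $\lesssim\sqrt{\sigma SAL/n}+SAL/n$. Use the former when $\sigma\le SAL/n$ and the latter otherwise. In both cases it is $\lesssim\min\{\sigma,\sqrt{\sigma SAL/n}\}+SL/n$. With \eqref{eq:close}, this proves \eqref{eq:tv}. The four failure probabilities sum to at most $\delta$. \qed

\subsection{Optimality of the Demonstration Bounds}
\subsubsection{Proof of Theorem \ref{thm:lower}}
We use Assouad's method. The term $S\tau/n$ is an average-reward version of the unseen-state argument of \citet{raj2020}.

\paragraph{The instances.}
Take integers $d,e\ge1$ and reals $u\ge1$, $0<q\le1/(2u)$ and $0<\theta\le1$. There is a hub $o$, and there are states $x_i,y_i^+,y_i^-$ for $i\le d$. The actions are $(j,\pm)$ for $j\le e$, and they matter only at the states $x_i$.
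\begin{itemize}
\item From $o$, the chain moves to each $x_i$ with probability $q/d$ and otherwise stays.
\item At $x_i$, action $(j,\pm)$ leads to $y_i^\pm$ with probability $3/4$ and to $y_i^\mp$ otherwise.
\item From $y_i^\pm$, the chain moves to $o$ with probability $1/u$ and otherwise stays.
\end{itemize}
Every policy is irreducible. From any state, the chain is at $o$ after two steps with probability at least $1/(4u)$. The mixing time is thus at most $2\lceil4u\log4\rceil\le14u$.

For a policy $\pi$, let $m_{ij}=\pi(j,+|x_i)-\pi(j,-|x_i)$. Then
\begin{equation}\label{eq:stat}
\rho_\pi(o)=\frac1{1+q+qu}\ge\frac12,\qquad \rho_\pi(x_i)=\frac qd\rho_\pi(o),\qquad \rho_\pi(y_i^\pm)=u\rho_\pi(x_i)\Big(\frac12\pm\frac14\sum_jm_{ij}\Big).
\end{equation}
Given signs $\varsigma_{ij}\in\{\pm1\}$, the expert plays $(j,\pm)$ at $x_i$ with probability $(1\pm\theta\varsigma_{ij})/(2e)$. It plays a fixed action elsewhere and starts at $o$. Its randomness is at most $q$, and is zero if $e=\theta=1$.

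\paragraph{The signs cannot be learned.}
Assume $\theta^2nq/(de)\le1/4$, and draw the signs uniformly. The trajectory with all $\pm$ labels erased has a law that does not depend on $\varsigma$. It determines the number $N_{ij}$ of plays of $(j,\cdot)$ at $x_i$, and $\E N_{ij}\le nq/(de)$.

Given this erased trajectory, $\varsigma_{ij}$ affects the data only through $N_{ij}$ independent labels of mean $\theta\varsigma_{ij}$. The two possible laws of these labels have Hellinger affinity $(1-\theta^2)^{N_{ij}/2}$, and hence total variation distance at most $\theta\sqrt{N_{ij}}$. So flipping $\varsigma_{ij}$ changes the law of $D_E$ by at most $1/2$ in total variation. The exploratory data carry no information about $\varsigma$.

Call $(i,j)$ \emph{wrong} if the learner's policy has $\varsigma_{ij}m_{ij}\le0$. Each pair is wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least one eighth of the pairs are wrong. Fix signs for which this last statement holds.

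At a wrong pair, $m_{ij}$ differs from the expert's value by at least $\theta/e$. When one eighth of the pairs are wrong, \eqref{eq:stat} gives the following.
\begin{enumerate}
\item[(1)] The actions at the states $x_i$ contribute at least $q\theta/32$ to the total variation distance.
\item[(2)] If $e=1$, the states $y_i^\pm$ contribute at least $qu\theta/64$ to it.
\item[(3)] If $e=1$ and $r$ is the indicator of $\{y_i^{\varsigma_{i1}}:i\le d\}$, the regret is $\frac{qu\rho(o)}{4d}\sum_i(\theta-\varsigma_{i1}m_{i1})$. This is at least $qu\theta/64$ when $\theta=1$ or $d=1$.
\end{enumerate}

\paragraph{Choice of parameters.}
Let $d_0=\lfloor(S-1)/3\rfloor$. First take $d=d_0$, $e=\theta=1$, $u=\tau/14$ and $q=d/(4n)$. The expert is deterministic, and (2) and (3) give distance and regret of order at least $S\tau/n$. This settles $\sigma=0$, so assume $\sigma>0$.

Next take $e=1$, $u=\tau/14$, $q=\min\{\sigma,1/\tau\}$ and $\theta=\sqrt{d/(4nq)}$. Then $qu\theta=\sqrt{d\omega/n}/28$. Use (2) with $d=d_0$ for the distance, and (3) with $d=1$ for the regret. If this $\theta$ exceeds $1$, then $\sqrt{d\omega/n}\le d\tau/n$, and the first choice already covers this term.

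Finally take $d=d_0$, $e=\lfloor A/2\rfloor$, $u=1$, $q=\sigma/2$ and $\theta=\min\{1,\sqrt{de/(4nq)}\}$. Then (1) gives distance of order at least $\min\{\sigma,\sqrt{\sigma SA/n}\}$.

For each of the two losses, choosing the instance that corresponds to the largest term completes the proof. \qed

\end{document}
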